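\documentclass{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{\mathsf{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On joint eigen-decomposition of almost commuting matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Approximate joint eigen-decomposition looks for one similarity that makes $K$ given $n\times n$ matrices nearly diagonal. We prove that such a similarity exists, with bounds uniform in $n$, whenever the matrices are almost commuting contractions. If the commutators have Frobenius norm at most $\delta\sqrt n$, where $\delta\le e^{-3}$, then a complex similarity of condition number at most $1/\delta$ brings the usual off-diagonal cost down to $CK^3n(\log\log\frac1\delta)^2/\log\frac1\delta$. Neither normality, diagonalizability nor eigenvalue gaps are assumed. For fixed $K\ge2$ this rate is optimal up to the double logarithm. For exactly commuting contractions and fixed $K$, the worst-case condition number needed to reach the cost $\varepsilon^2Kn$ is $\exp(\varepsilon^{-2+o(1)})$. For a single matrix we find the exact order $\exp(\Theta(\varepsilon^{-2}))$, which is valid in the spectral norm as well.
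\end{abstract}

\maketitle

\section{Introduction}

Consider a collection $\A=\{A_1,\ldots,A_K\}$ in the space $\mathbb{M}(n,\C)$ of complex $n\times n$ matrices. In tensor decomposition, multidimensional frequency estimation and source separation, one meets collections that would commute if the data were exact, and the task is to find a basis in which all of them are close to diagonal. A standard approach is to minimize the cost-functional
\begin{equation}\label{functional}
f_\A(Q)=\frac12\sum_{k=1}^K\sum_{i\ne j}\big|(Q^{-1}A_kQ)_{ij}\big|^2,\qquad Q\in GL(n,\C),
\end{equation}
see \cite{TFLWC,TCW} and the references there. Troedsson, Falkowski, Lidgren, Wendt and Carlsson \cite{TFLWC} showed that $f_\A$ blows up at every nonzero singular matrix exactly when $\A$ has no common nontrivial invariant subspace, in which case a minimizer exists. This leaves two basic questions. Is the minimum small when the matrices almost commute? And how close to singular must $Q$ be for the cost to be small?

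For self-adjoint matrices and unitary $Q$ there is an extensive theory, going back to a question of Rosenthal \cite{Ros}. In the spectral norm, almost commuting pairs are close to commuting ones, uniformly in $n$, by Lin's theorem \cite{Lin,KS}. In the normalized Frobenius norm this holds for any fixed number of matrices, with H\"older estimates \cite{Gle,FK}; see \cite{BK} for recent work and \cite{GB,HK} for the connection with joint diagonalization.

Much less is known without normality. Lin's theorem is then false \cite{Choi}. For commuting contractions, a diagonal rescaling of the joint Schur form gives $f_\A(Q)\le\varepsilon^2Kn$, but with condition number $\varepsilon^{1-n}$, so the argument tolerates only noise that is exponentially small in $n$. The perturbation analysis in \cite{HKP} is of first order and depends on the conditioning of the eigenvectors, while \cite{Chi} treats commuting families for which $\sum_kA_k^*A_k$ is nearly scalar. The solution of Davies' conjecture \cite{BKMS} concerns one matrix, with the error measured before the similarity. The closest earlier work comes from operator algebras. Haagerup and Schultz \cite{HS} showed that suitable conjugates of an operator in a II$_1$ factor converge in distribution to a normal operator, and their invariant subspaces are available for commuting tuples \cite{CDSZ}. A qualitative form of our main theorem can presumably be extracted from that theory by an ultraproduct argument, but this would give no estimates.

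Here we answer both questions quantitatively, for arbitrary complex contractions. If the commutators are of size $\delta$ in the normalized Frobenius norm and $K\ge2$ is fixed, then the largest possible value of $\frac1n\inf f_\A$, over all $n$, is
$$\big(\log\tfrac1\delta\big)^{-1+o(1)},\qquad\delta\to0.$$
The problem is thus stable uniformly in the dimension, but, in contrast to the self-adjoint case, it obeys no dimension-free H\"older estimate. For commuting matrices, the condition number needed for accuracy $\varepsilon$ is $\exp(\varepsilon^{-2+o(1)})$ in the worst case, however large $n$ is. The similarity is obtained by averaging the inner product over the exponentials of the matrices, with respect to a weight that has structure on many scales.

Section \ref{sec2} contains the main theorem. Its proof has two parts: Section \ref{sec3} constructs a new inner product, and Section \ref{sec4} finds a good orthonormal basis for it. The lower bounds are proved in Section \ref{sec5}. In Section \ref{sec6} we use the main theorem to compare $f_\A$ with a geodesically convex functional. Section \ref{sec7} treats a single matrix, where the exact order can be found, and lists what remains open.

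\section{Almost commuting matrices are almost jointly diagonalizable}\label{sec2}

We write $\|\cdot\|$ for the Frobenius (Hilbert--Schmidt) norm, $\|\cdot\|_\infty$ for the spectral norm and $\|\cdot\|_1$ for the trace norm. A contraction is a matrix with $\|A\|_\infty\le1$, and $\kappa(Q)=\|Q\|_\infty\|Q^{-1}\|_\infty$ is the condition number. Following \cite{TFLWC}, the off-diagonal part of $A$ is denoted by $J\diamond A$. We put $\re A=\frac12(A+A^*)$ and
$$\gamma(\A)=\frac1{\sqrt n}\max_{k,l}\big\|[A_k,A_l]\big\|.$$
The letter $C$ stands for absolute constants, which may change from line to line.

\begin{theorem}\label{main}
There is an absolute constant $C_0\ge1$ with the following property. Let $0<\varepsilon\le\frac12$ and
$$\Lambda=\exp\Big(C_0\frac{K^2}{\varepsilon^2}\log^2\frac K\varepsilon\Big).$$
If $A_1,\ldots,A_K\in\mathbb{M}(n,\C)$ are contractions with $\gamma(\A)\le1/\Lambda$, then there is a $Q\in GL(n,\C)$ such that
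$$\kappa(Q)\le\Lambda\qquad\text{and}\qquad f_\A(Q)\le\varepsilon^2Kn.$$
\end{theorem}

The trivial bound is $f_\A(I)\le Kn/2$, so $\varepsilon$ is the accuracy on the natural scale. Complex $Q$ must be allowed even for real data, as a rotation of the plane shows. Solving for $\varepsilon$ gives the following form of the theorem.

\begin{corollary}\label{cor}
Let $0<\delta\le e^{-3}$, and let $A_1,\ldots,A_K\in\mathbb{M}(n,\C)$ be contractions with $\gamma(\A)\le\delta$. Then there is a $Q\in GL(n,\C)$ with $\kappa(Q)\le1/\delta$ and
$$f_\A(Q)\le CK^3n\,\frac{(\log\log\frac1\delta)^2}{\log\frac1\delta}.$$
\end{corollary}

\begin{proof}
Put $\ell=\log\frac1\delta$ and $\varepsilon^2=C_0K^2(\log\ell)^2/\ell$. If $\varepsilon>\frac12$, take $Q=I$. Otherwise $2\le K/\varepsilon\le\ell$, so that $\Lambda\le e^\ell$ and Theorem \ref{main} applies.
\end{proof}

The hypothesis holds, for instance, if the contractions $A_k$ are within Frobenius distance $\delta\sqrt n/4$ of commuting contractions, whatever their Jordan structure.

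The idea of the proof is the following. After a change of inner product, the real and imaginary parts of all the $A_k$ become close to compressions of multiplication operators to an $n$-dimensional subspace of an $L^2$-space. The underlying measure space carries a sequence of finer and finer partitions, and the subspace is almost invariant under each of them. We make it exactly invariant, one partition at a time, after which the compressions commute.

\section{The inner product}\label{sec3}

Throughout this section the $A_k$ are contractions. Fix an integer $N\ge1$ and set
$$d=2K,\qquad r_j=4^{-j}\quad(0\le j\le N),\qquad L=16^N=r_N^{-2}.$$
Put $B_{2k-1}=A_k$ and $B_{2k}=-iA_k$. For $s\in\R^d$, write $|s|=\sum_m|s_m|$ and
$$T(s)=\exp(s_1B_1+\cdots+s_dB_d).$$
Our measure space is
$$\Omega=\R^d\times(r_1\Z)^d\times\cdots\times(r_N\Z)^d,$$
with points $t=(t_0,\ldots,t_N)$ and coordinates $t_{jm}$. Given a shift $a\in[0,1]^{(N+1)d}$, to be chosen later, define the functions
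$$y_{jm}=t_{jm}-a_{jm},\qquad s=L(t_0+t_1+\cdots+t_N).$$
Let $\nu$ be the probability measure on $\Omega$ whose density, with respect to the product of Lebesgue and counting measure, is proportional to $\exp(-L\sum_{j,m}y_{jm}^2)$. In the spirit of Rota's similarity theorem \cite{Rota}, set
$$H=\int_\Omega T(s)^*T(s)\,d\nu,\qquad V(t)=T(s)H^{-1/2},\qquad X_m=\re\big(H^{1/2}B_mH^{-1/2}\big).$$
Then
\begin{equation}\label{parts}
H^{1/2}A_kH^{-1/2}=X_{2k-1}+iX_{2k}.
\end{equation}

We regard $V$ as an isometry from $\C^n$ into $L^2(\nu;\C^n)$, and let $P=VV^*$ be the projection onto its range. Functions on $\Omega$ act by multiplication, so that $\|gV\|^2=\int|g(t)|^2\|V(t)\|^2d\nu$. For real $g$ with $\|gV\|<\infty$, we measure the failure of invariance by the seminorm
$$\E(g)=\|(I-P)gV\|\le\|gV\|.$$
Since $[g,P]=(I-P)gP-Pg(I-P)$, we have
\begin{equation}\label{kernel}
2\E(g)^2=\|[g,P]\|^2=\iint|g(t)-g(t')|^2\,\|V(t)V(t')^*\|^2\,d\nu(t)\,d\nu(t').
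\end{equation}

The commutators enter the proof only through the first lemma.

\begin{lemma}\label{compress}
Let $M=\exp(C_1KNL)$, where $C_1$ is a sufficiently large absolute constant, and suppose that
\begin{equation}\label{small}
\gamma(\A)\le\frac1{M\sqrt L}.
\end{equation}
Then, for every shift $a$, we have $\kappa(H^{1/2})\le M$, and there are self-adjoint contractions $X_m'$ such that
$$\|V^*y_{0m}V-X_m\|\le\sqrt{n/L},\qquad\|V^*y_{0m}V-X'_m\|\le\sqrt{n/L}.$$
\end{lemma}

\begin{proof}
We have $4|t_{jm}|\le12+\frac12y_{jm}^2$. For $j\ge1$ and $y$ running through a translate of $r_j\Z$, we have $\sum e^{-Ly^2/2}\le4$ and $\sum e^{-Ly^2}\ge e^{-L}$, because $L^{-1/2}\le r_j\le1$. Hence $\int e^{4L|t_{jm}|}d\nu\le4e^{13L}$, and a Gaussian integral gives the same bound for $j=0$. The coordinates are independent, so $\int e^{4|s|}d\nu\le M$ if $C_1$ is large. The singular values of $T(s)$ lie between $e^{-|s|}$ and $e^{|s|}$, and therefore Jensen's inequality yields $M^{-1}I\le H\le MI$. This proves the first claim.

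With $S=\sum_ms_mB_m$, Duhamel's formula reads
$$\partial_mT(s)=\int_0^1e^{\tau S}B_me^{(1-\tau)S}d\tau.$$
The integrand equals $B_mT(s)$ at $\tau=0$ and $T(s)B_m$ at $\tau=1$. Its derivative $e^{\tau S}[S,B_m]e^{(1-\tau)S}$ has norm at most $e^{2|s|}\gamma(\A)\sqrt n$. It follows that the operator $V_m'=(\partial_mT)(s)H^{-1/2}$ is within distance $M\gamma(\A)\sqrt n\le\sqrt{n/L}$ of both $B_mV$ and $VH^{1/2}B_mH^{-1/2}$. On the other hand, integration by parts in the variable $t_{0m}$ gives
$$V^*y_{0m}V=\re(V^*V_m').$$
The lemma follows with $X'_m=\re(V^*B_mV)$.
\end{proof}

We assume \eqref{small} for the rest of the section. The next lemma says that the discrete variable $y_{jm}$ determines $y_{0m}$ with precision $r_j$. Put
$$w_{0m}=(|y_{0m}|-1)_+,\qquad w_{jm}=(|y_{jm}-y_{0m}|-r_j)_+\quad(1\le j\le N).$$

\begin{lemma}\label{agree}
For every shift $a$ and every $m$,
$$\|w_{0m}V\|\le\E(y_{0m})+\sqrt{n/L},\qquad\sum_{j=1}^N\|w_{jm}V\|^2\le Cn/L.$$
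\end{lemma}

\begin{proof}
We have $w_{0m}\le|y_{0m}-\lambda|$ for every $\lambda\in[-1,1]$. Computing in an eigenbasis of $X'_m$, we obtain
$$\|w_{0m}V\|\le\|y_{0m}V-VX'_m\|\le\E(y_{0m})+\|V^*y_{0m}V-X'_m\|,$$
which gives the first inequality.

Now fix $j\ge1$ and consider the probability measure $\frac1n\|V(t)\|^2d\nu$. Condition on the sum $t_{0m}+t_{jm}$ and on all coordinates other than $t_{0m}$ and $t_{jm}$. This fixes $s$, and hence $V(t)$. Conditionally, $z=y_{jm}-y_{0m}$ therefore ranges over a translate of $2r_j\Z$, with probabilities proportional to $e^{-Lz^2/2}$. One of its values satisfies $|z|\le r_j$, so a value with $|z|=r_j+w$, $w>0$, has probability at most $e^{-Lr_jw}$. These numbers $w$ form two arithmetic progressions of step $2r_j$. Using $x^2e^{-x}\le Ce^{-x/2}$ and $Lr_j^2\ge1$, we find that
$$\sum_w w^2e^{-Lr_jw}\le C(Lr_j)^{-2}.$$
Thus $\|w_{jm}V\|^2\le Cn(Lr_j)^{-2}$. The sum over $j$ is at most $Cn(Lr_N)^{-2}=Cn/L$.
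\end{proof}

It remains to choose the shift so that the range of $V$ is almost invariant. Write
$$e_j^2=\sum_{m=1}^d\E(y_{jm})^2.$$

\begin{lemma}\label{shift}
There is a shift $a$ for which $Ne_0^2+\sum_{j=1}^Ne_j^2\le CKNn/L$.
\end{lemma}

\begin{proof}
Let $\nu_0$ be the measure that corresponds to $a=0$, and consider
$$F(a)=\log\det\int_\Omega T(s)^*T(s)\,e^{2L\langle a,t\rangle}\,d\nu_0.$$
The integral is a scalar multiple of $H$. Differentiation gives
\begin{align*}
\frac{\partial F}{\partial a_{jm}}&=2L\tr(V^*t_{jm}V),\\
\frac{\partial^2F}{\partial a_{jm}^2}&=4L^2\tr\big(V^*t_{jm}^2V-(V^*t_{jm}V)^2\big)=4L^2\E(y_{jm})^2.
\end{align*}
Since $t_{jm}=a_{jm}+y_{0m}+(y_{jm}-y_{0m})$, Lemmas \ref{compress} and \ref{agree} show that $|\tr(V^*t_{jm}V)|\le Cn$ for every shift. Integrating the second derivative over $0\le a_{jm}\le1$, we conclude that the mean of $\E(y_{jm})^2$ over all shifts is at most $Cn/L$. The required inequality thus holds on average, and hence for some $a$.
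\end{proof}

\section{The orthonormal basis}\label{sec4}

Let $\Pi_j$ be the partition of $\Omega$ into the cells on which $(t_1,\ldots,t_j)$ is constant, so that $\Pi_0$ is trivial. For an operator $Z$ on $L^2(\nu;\C^n)$ put $\mathbb{E}_jZ=\sum_{c\in\Pi_j}\chi_cZ\chi_c$, where $\chi_c$ is the indicator function of $c$. The map $\mathbb{E}_j$ is an orthogonal projection on the Hilbert--Schmidt operators. Set
$$u_j=\|P-\mathbb{E}_jP\|^2.$$
If $t$ and $t'$ lie in different cells of $\Pi_j$, then $|t_{im}-t'_{im}|\ge r_i$ for some $m$ and some $1\le i\le j$. By \eqref{kernel} we get $u_j\le2\sum_{i=1}^je_i^2/r_i^2$, and consequently
\begin{equation}\label{cuts}
\sum_{j=1}^Nr_j^2u_j\le3\sum_{j=1}^Ne_j^2.
\end{equation}
This estimate is the reason for including the lattices in $\Omega$.

Call a sequence of real functions $g_0=0,g_1,\ldots,g_N$ a \emph{chain} if $g_j$ is constant on the cells of $\Pi_j$ and $|g_j-g_{j-1}|\le5r_j$. A single step in the proof below is related to de la Salle's orthogonalization of positive operator valued measures \cite{dlS}. The point here is to control the accumulated error of $N$ steps.

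\begin{lemma}\label{round}
There is a unitary matrix $U$ such that every chain satisfies
$$\big\|J\diamond(U^*V^*g_NVU)\big\|^2\le C\sum_{j=1}^N\Big(r_j^2u_j+\E(g_N-g_{j-1})^2\Big).$$
\end{lemma}

\begin{proof}
We construct isometries $V_0=V,V_1,\ldots,V_N$ from $\C^n$ into $L^2(\nu;\C^n)$ such that $P_j=V_jV_j^*$ commutes with $\chi_c$ for all $c\in\Pi_j$.

Suppose that $V_{j-1}$ is given, and let $n_c$ be the rank of $\chi_cP_{j-1}$ for $c\in\Pi_{j-1}$. The positive operator $\mathbb{E}_j(\chi_cP_{j-1})$ has eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$ with sum $n_c$, which implies $\sum_{i\le n_c}\lambda_i\ge\sum_i\lambda_i^2$. Choose orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_{n_c}$, each supported in one cell of $\Pi_j$. Let $P_j$ be the projection onto the span of these vectors, taken over all $c$. Then $\tr(P_jP_{j-1})\ge\|\mathbb{E}_jP_{j-1}\|^2$, so
$$\|P_j-P_{j-1}\|\le\sqrt2\,\|P_{j-1}-\mathbb{E}_jP_{j-1}\|\le\sqrt2\,\big(\sqrt{u_j}+\|P_{j-1}-P\|\big).$$
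The ranges of $\chi_cP_{j-1}$ and $\chi_cP_j$ have the same dimension, and $P_j$ maps the first into the second. Take a unitary polar factor of this map for each $c\in\Pi_{j-1}$, and let $V_j$ be $V_{j-1}$ followed by the direct sum of these factors. We then have
\begin{equation}\label{transport}
V_{j-1}^*V_j\ge0,\qquad V_j^*\chi_cV_j=V_{j-1}^*\chi_cV_{j-1}\quad(c\in\Pi_{j-1}).
\end{equation}
The matrices $V_N^*\chi_cV_N$, $c\in\Pi_N$, are mutually orthogonal projections, and we let $U$ diagonalize them.

Define $\rho_0=0$ and $\rho_j=\frac52\rho_{j-1}+\frac32\sqrt{u_j}$. By induction, both $\|P_j-P\|$ and $\|P_j-P_{j-1}\|$ are at most $\rho_j$. Since $r_j\rho_j=\frac58r_{j-1}\rho_{j-1}+\frac32r_j\sqrt{u_j}$, the triangle inequality in $\ell^2$ gives
\begin{equation}\label{rho}
\sum_jr_j^2\rho_j^2\le16\sum_jr_j^2u_j.
\end{equation}

Now take a chain. The matrix $U^*V_N^*g_NV_NU$ is diagonal, so it suffices to estimate $\|\sum_j\Delta_j\|^2$, where
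$$\Delta_j=V_j^*g_NV_j-V_{j-1}^*g_NV_{j-1}.$$
By \eqref{transport}, we may replace $g_N$ by $Y=g_N-g_{j-1}$ in the definition of $\Delta_j$. As $|Y|\le7r_j$, we get $\|\Delta_j\|_\infty\le14r_j$.

To bound the trace norm, put $\Gamma=V_{j-1}^*V_j$, $R=(I-P_{j-1})V_j$ and $R'=(I-P_j)V_{j-1}$. Then $0\le\Gamma\le I$ and
$$\tr(I-\Gamma)\le\tr(I-\Gamma^2)=\|R\|^2=\|R'\|^2\le\rho_j^2.$$
Expand $V_{j-1}^*YV_j$ in two ways, using $V_j=V_{j-1}\Gamma+R$ and $V_{j-1}=V_j\Gamma+R'$. This leads to the identity
$$\Delta_j=(I-\Gamma)V_j^*YV_j-V_{j-1}^*YV_{j-1}(I-\Gamma)+V_{j-1}^*YR-R'^*YV_j.$$
For $i=j-1$ and $i=j$ we have
$$\|(I-P_i)YV_i\|=\tfrac1{\sqrt2}\|[Y,P_i]\|\le\E(Y)+10r_j\rho_j.$$
Since $R=(I-P_{j-1})R$ and $R'=(I-P_j)R'$, the Cauchy--Schwarz inequality now gives
$$\|\Delta_j\|_1\le34r_j\rho_j^2+2\rho_j\,\E(g_N-g_{j-1}).$$
Combining the two bounds on $\Delta_j$, we arrive at
\begin{align*}
\Big\|\sum_j\Delta_j\Big\|^2&\le2\sum_j\sum_{i\ge j}\|\Delta_j\|_1\|\Delta_i\|_\infty\le38\sum_jr_j\|\Delta_j\|_1\\
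&\le C\sum_j\Big(r_j^2\rho_j^2+\E(g_N-g_{j-1})^2\Big),
\end{align*}
and \eqref{rho} finishes the proof.
\end{proof}

The main theorem follows by applying this lemma to truncations of the $y_{jm}$.

\begin{proof}[Proof of Theorem \ref{main}]
For the moment let $N$ be arbitrary, assume \eqref{small}, and choose $a$ as in Lemma \ref{shift}. Put $w_m=\max_{0\le j\le N}w_{jm}$. By Lemmas \ref{agree} and \ref{shift},
\begin{equation}\label{wsum}
\sum_m\|w_mV\|^2\le CKn/L.
\end{equation}
For each $m$ define a chain by letting $g_{0m}=0$, and letting $g_{jm}$ be the point of the interval $[g_{j-1,m}-5r_j,\,g_{j-1,m}+5r_j]$ that is closest to $y_{jm}$. We claim that
\begin{equation}\label{clip}
|g_{jm}-y_{0m}|\le r_j+w_m\quad(j\ge0),\qquad|g_{jm}-y_{jm}|\le2w_m\quad(j\ge1).
\end{equation}
The first inequality is clear for $j=0$. Suppose that it holds for $j-1$. Then the above interval meets the interval with centre $y_{0m}$ and radius $r_j+w_m$. The latter contains $y_{jm}$, and hence also $g_{jm}$. Moreover $|y_{jm}-g_{j-1,m}|\le5r_j+2w_m$, which gives the second inequality.

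From \eqref{clip} we obtain, for $j\ge1$,
$$\E(g_{jm})\le\E(y_{jm})+2\|w_mV\|,\qquad\E(g_{Nm})\le\E(y_{0m})+\sqrt{n/L}+\|w_mV\|.$$
Lemma \ref{shift}, \eqref{wsum} and \eqref{cuts} therefore give
$$\sum_{m}\sum_{j=1}^N\E(g_{Nm}-g_{j-1,m})^2\le CKNn/L,\qquad\sum_{j=1}^Nr_j^2u_j\le CKNn/L.$$
Furthermore, Lemma \ref{compress} and \eqref{clip} show that
$$\|X_m-V^*g_{Nm}V\|\le2\sqrt{n/L}+\|w_mV\|.$$
Take $U$ from Lemma \ref{round} and set $Q=H^{-1/2}U$. Then $\kappa(Q)\le M$. Applying that lemma to each of the $2K$ chains, and using \eqref{parts}, we find that
$$f_\A(Q)=\frac12\sum_{m}\big\|J\diamond(U^*X_mU)\big\|^2\le C_2K^2Nn/L$$
for an absolute constant $C_2\ge1$.

Finally, let $N\ge1$ be the smallest integer with $C_2KN16^{-N}\le\varepsilon^2$. Then $N\le C\log(K/\varepsilon)$ and $L\le CKN/\varepsilon^2$. Hence $M\sqrt L\le\Lambda$ if $C_0$ is large enough. In particular \eqref{small} follows from the hypothesis, and $Q$ has the stated properties.
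\end{proof}

\section{The logarithm is unavoidable}\label{sec5}

We next show that, for fixed $K$, the estimates of Section \ref{sec2} cannot be improved except for the factors $(\log\log\frac1\delta)^2$ and $\log^2\frac K\varepsilon$.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(i)] Let $K\ge2$ and $0<\delta\le e^{-3}$, and let $n$ be a multiple of $\lceil\log\frac1\delta\rceil$. There are contractions $A_1,\ldots,A_K\in\mathbb{M}(n,\C)$ with $\gamma(\A)\le\delta$ such that
$$f_\A(Q)\ge\frac{Kn}{120\log\frac1\delta}\qquad\text{for all }Q\in GL(n,\C).$$
\item[(ii)] Let $K\ge1$ and $0<\varepsilon\le\frac14$. For some $n$ there are commuting contractions $A_1,\ldots,A_K\in\mathbb{M}(n,\C)$ such that $f_\A(Q)\le\varepsilon^2Kn$ implies
$$\kappa(Q)\ge\exp\Big(\frac{\sqrt K}{200\,\varepsilon^2}\Big).$$
\end{enumerate}
\end{theorem}

Both parts use a block version of an inequality of L\'aszl\'o \cite{Las}.

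\begin{lemma}\label{nil}
If $B^p=0$, then $\|B\|^2\le p\,\|J\diamond B\|^2$.
\end{lemma}

\begin{proof}
The diagonal part $D$ of $B$ is a normal matrix. Split $\C^n$ into the orthogonal subspaces $\ker B^i\ominus\ker B^{i-1}$, $1\le i\le p$. With respect to this splitting, $B$ is strictly block upper triangular. Let $D_+$ and $D_-$ be the strictly upper and lower block parts of $D$, and let $X$ act as multiplication by the index $i$ on the $i$th subspace. Then
$$0=\tr\big(X[D,D^*]\big)=\sum_{i,j}(i-j)\|D_{ij}\|^2,$$
so that $\|D_+\|^2\le(p-1)\|D_-\|^2$. Consequently
\[\|B\|\le\|B-D_+\|+\sqrt{p-1}\,\|D_-\|\le\sqrt p\,\|B-D\|.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(i) Put $p=\lceil\log\frac1\delta\rceil$. Let $S$ be the $p\times p$ matrix with ones on the subdiagonal and zeros elsewhere, and let $E$ have a single entry $1$, in position $(1,p)$. Consider the pair
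$$A_1=S\otimes I_{n/p},\qquad A_2=\delta E\otimes I_{n/p}.$$
Its commutator has norm $\delta\sqrt{2n/p}\le\delta\sqrt n$. Moreover $A_1^p=A_2^p=0$ and $|\det(A_1+A_2)|=\delta^{n/p}$. The inequality between arithmetic and geometric means and Lemma \ref{nil} give, for every $Q$,
$$ne^{-2}\le n\delta^{2/p}\le\|Q^{-1}(A_1+A_2)Q\|^2\le4p\,f_{\{A_1,A_2\}}(Q).$$
Let $\A$ consist of $\lfloor K/2\rfloor\ge K/3$ copies of this pair, together with a zero matrix if $K$ is odd. The claim follows, since $p\le\frac43\log\frac1\delta$ and $16e^2<120$.

(ii) Put $p=\lfloor1/(8\varepsilon^2)\rfloor\ge2$. This time let $S$ have the subdiagonal entries $\frac2p\sqrt{i(p-i)}$, $1\le i<p$. Then $S$ is a contraction with $\|S\|^2\ge p/2$, and $[S,S^*]$ is diagonal, with trace zero and entries of modulus at most $4/p$. Let $n=p^K$, and let $A_k$ act as $S$ on the $k$th factor of $(\C^p)^{\otimes K}$. The matrices $[A_k,A_k^*]$ are mutually orthogonal, so their sum $Z$ satisfies
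$$\|Z\|_1\le\sqrt n\,\|Z\|\le4n\sqrt K/p.$$

After multiplying $Q$ by a scalar, we may write $QQ^*=e^{-X}$, where $X$ is self-adjoint and $\|X\|_\infty=\log\kappa(Q)$. The function $\varphi(\tau)=\sum_k\|e^{\tau X/2}A_ke^{-\tau X/2}\|^2$ is a positive combination of exponentials, hence convex, and $\varphi'(0)=\tr(XZ)$. If $f_\A(Q)\le\varepsilon^2Kn$, then Lemma \ref{nil} yields
$$\frac{Kn}4\ge2p\,f_\A(Q)\ge\varphi(1)\ge\varphi(0)+\varphi'(0)\ge\frac{Kn}2-\frac{4n\sqrt K}p\log\kappa(Q).$$
Thus $\log\kappa(Q)\ge p\sqrt K/16$, and it remains to note that $p\ge1/(12\varepsilon^2)$.
\end{proof}

When $n=p$, the pair in (i) generates the whole matrix algebra. It therefore has no common nontrivial invariant subspace, and the minimum of $f_\A$ is attained by \cite{TFLWC}. It is also within distance $\delta$ of the commuting pair $\{S,0\}$, for which the infimum is zero. Noise of size $e^{-n}$ can thus raise the optimal cost from $0$ to at least $1/(4e^2)$.

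\section{A convex substitute for $f_\A$}\label{sec6}

The functional $f_\A$ is not convex, and the basis in which $\A$ is nearly diagonal may be very badly conditioned, so that Corollary \ref{cor} does not apply to $\A$ itself. The following observation shows that a basis in which the corollary can be used is found by a convex problem. With $\sigma_i$ denoting the singular values, define
$$c_\A(Q)=\frac1n\max\Big\{\max_k\sum_i\big(\sigma_i(Q^{-1}A_kQ)-1\big)_+^2,\ \max_{k,l}\big\|Q^{-1}[A_k,A_l]Q\big\|_1\Big\}.$$
The sum over $i$ is the squared Frobenius distance from $Q^{-1}A_kQ$ to the set of contractions. The convexity in (i) below is of the kind familiar from the work of Kempf and Ness \cite{KN}.

\begin{proposition}\label{convex}
Let $A_1,\ldots,A_K\in\mathbb{M}(n,\C)$ be arbitrary.
\begin{enumerate}
\item[(i)] The function $\tau\mapsto c_\A(Qe^{\tau X})$ is convex for every $Q$ and every self-adjoint $X$. All local minimizers of $c_\A$ are global.
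\item[(ii)] Suppose that $f_\A(Q_0)\le\delta^2n$ with $0\le\delta\le1$, and that the diagonal entries of all $Q_0^{-1}A_kQ_0$ have modulus at most $1$. Then $c_\A(Q_0)\le6\delta$.
\item[(iii)] Suppose that $c_\A(Q_1)\le\eta$ with $0<\eta\le e^{-24}$. Then there is a $Q_2$ with $\kappa(Q_2)\le\eta^{-1/4}$ and
$$f_\A(Q_1Q_2)\le CK^3n\,\frac{(\log\log\frac1\eta)^2}{\log\frac1\eta}.$$
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the three lines theorem, $\log\|e^{-\tau X}Be^{\tau X}\|_\infty$ is convex in $\tau$ for every matrix $B$. Applying this to exterior powers, we see that so is $\sum_{i\le q}\log\sigma_i(e^{-\tau X}Be^{\tau X})$ for each $q$. By weak majorization \cite[Ch.~II]{Bha}, the function $\sum_i\phi(\sigma_i(e^{-\tau X}Be^{\tau X}))$ is then convex whenever $\phi$ is continuous and $\phi(e^x)$ is convex and nondecreasing. This covers $\phi(\sigma)=\sigma$ and $\phi(\sigma)=(\sigma-1)_+^2$. The last claim follows since every invertible matrix has the form $Qe^XU$ with $U$ unitary, and $c_\A$ does not depend on $U$.

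(ii) If $D,D'$ are contractions, then
\begin{equation}\label{pert}
\big\|[D+E,D'+E']-[D,D']\big\|_1\le2\sqrt n\,\big(\|E\|+\|E'\|\big)+2\|E\|\|E'\|.
\end{equation}
Write $Q_0^{-1}A_kQ_0=D_k+E_k$, where $D_k$ is the diagonal part. Then $\sum_k\|E_k\|^2\le2\delta^2n$, and \eqref{pert} gives $c_\A(Q_0)\le4\delta+2\delta^2$.

(iii) Write $Q_1^{-1}A_kQ_1=A_k'+E_k$, with contractions $A'_k$ and $\|E_k\|^2\le\eta n$. By \eqref{pert}, $\|[A'_k,A'_l]\|_1\le7\sqrt\eta\,n$. Since $\|[A_k',A_l']\|_\infty\le2$, it follows that $\gamma(\A')\le4\eta^{1/4}\le e^{-3}$. Take $Q_2$ from Corollary \ref{cor}, applied to $\A'$ with $\delta=4\eta^{1/4}$. The remaining terms satisfy $\|Q_2^{-1}E_kQ_2\|^2\le\sqrt\eta\,n$ and are absorbed in the stated bound.
\end{proof}

Thus, if some basis makes $\A$ nearly diagonal with bounded diagonal entries, one can find a basis with small cost by approximately minimizing $c_\A$ and then applying the construction of Sections \ref{sec3} and \ref{sec4}. The guaranteed accuracy is only logarithmic, but it is independent of $n$, of $\kappa(Q_0)$ and of the eigenvalue gaps.

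\section{Remarks on the case of a single matrix}\label{sec7}

For $K=1$, the factor $\log^2\frac1\varepsilon$ in Theorem \ref{main} can be removed, and the error can be measured in the spectral norm.

\begin{theorem}\label{single}
For every contraction $A\in\mathbb{M}(n,\C)$ and every $L>0$ there is a $Q\in GL(n,\C)$ with
$$\kappa(Q)\le e^{2L},\qquad\big\|J\diamond(Q^{-1}AQ)\big\|_\infty\le C/\sqrt L.$$
\end{theorem}

Together with Theorem \ref{lower}(ii), this shows that the worst-case condition number for accuracy $\varepsilon\le\frac14$ is $\exp(\Theta(\varepsilon^{-2}))$, in the spectral norm as well as in the normalized Frobenius norm. We use the theorem of Kachkovskiy and Safarov \cite{KS}: for every complex square matrix $B$ there is a normal matrix $B'$ with $\|B-B'\|_\infty\le C\|[B,B^*]\|_\infty^{1/2}$. Equation \eqref{EL} below is a matrix analogue of the perturbed equation of Uhlenbeck and Yau \cite{UY}.

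\begin{proof}
For positive definite $H$, put $\mathcal M(H)=HAH^{-1}A^*H-A^*HA$. Let
$$G=\sum_{j\ge0}\frac{L^j}{j!}A^{*j}A^j,$$
so that $I\le G\le e^LI$. For all vectors $v$ and $w$,
$$0\le\sum_{j\ge0}\frac{L^j}{j!}\Big\|A^jw+\frac jLA^{j-1}v\Big\|^2=w^*Gw+2\re(v^*GAw)+v^*\Big(A^*GA+\frac GL\Big)v,$$
where the term with $A^{j-1}$ is omitted for $j=0$. The choice $w=-G^{-1}A^*Gv$ gives $\mathcal M(G)\le G/L$.

Let $H$ be a minimizer of the coercive functional
$$\tr(A^*HAH^{-1})+\frac1{2L^2}\|\log H\|^2$$
on the positive definite matrices, and put $B=H^{1/2}AH^{-1/2}$. Differentiating along the curves $H^{1/2}(I+\tau X)H^{1/2}$, with $X$ self-adjoint, we obtain
\begin{equation}\label{EL}
H^{-1/2}\mathcal M(H)H^{-1/2}=[B,B^*]=-L^{-2}\log H.
\end{equation}
Let $c$ be the largest number with $cG\le H$, and choose $v$ with $Hv=cGv$ and $v^*Hv=1$. Since $H^{-1}\le(cG)^{-1}$, we have
$$v^*\mathcal M(H)v\le v^*\mathcal M(cG)v\le1/L.$$
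For the unit vector $w=H^{1/2}v$, equation \eqref{EL} and Jensen's inequality now give
$$-L\le w^*(\log H)w\le\log(w^*Hw)=\log(c^2v^*G^2v)\le L+\log c.$$
Hence $H\ge cI\ge e^{-2L}I$. The functional is unchanged if $(A,H)$ is replaced by $(A^*,H^{-1})$, so also $H\le e^{2L}I$. It follows that $\kappa(H^{1/2})\le e^{2L}$ and, by \eqref{EL}, that $\|[B,B^*]\|_\infty\le2/L$.

Let $U$ be a unitary matrix that diagonalizes the normal approximant $B'$, and take $Q=H^{-1/2}U$. Then $\|J\diamond(Q^{-1}AQ)\|_\infty\le2\|B-B'\|_\infty\le C/\sqrt L$.
\end{proof}

Three questions are not settled here. For fixed $K\ge2$, our upper and lower bounds on $\log\kappa(Q)$ differ by the factor $\log^2\frac1\varepsilon$, and we do not know whether some logarithm is needed. The correct power of $K$ in $\log\kappa(Q)$ lies between $\frac12$ and $2$. Finally, the error is measured after the similarity, as it is in \eqref{functional}. Theorem \ref{main} therefore does not answer Rosenthal's question for general matrices in the normalized Frobenius norm, which asks for commuting approximants in the original basis.

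\end{document}
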